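\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\scal}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\bw}{\overline{w}}
\newcommand{\bz}{\overline{z}}

\title{A Short Convergence Proof for the\\ Forward-Reflected-Douglas--Rachford Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the forward-reflected-Douglas--Rachford method of Ryu and V\~u, which finds a zero of the sum of 2 maximal monotone operators and 1 monotone-Lipschitz operator. Existing convergence proofs build a Lyapunov function with a memory term and control it with Young's inequality. We first give a shorter proof under the same assumptions and for the same step sizes. After the iterates are lifted to a product space, their distance to every solution is nonincreasing, by one use of monotonicity and one use of Lipschitz continuity. The reason is that the lifted method is Tseng's forward-backward-forward method. We then use the same computation to include the endpoint of the step size range, and to reprove Ryu and V\~u's convergence theorem for their forward-Douglas--Rachford-forward method.
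\end{abstract}

\section{Introduction}

We study the convergence of a splitting method for the sum of 3 monotone operators, one of which is Lipschitz continuous and is only evaluated directly. Ryu and V\~u \cite{RV} approached this problem by combining Douglas--Rachford (DR) splitting \cite{LM} with two methods for monotone-Lipschitz operators. The combination with Tseng's forward-backward-forward (FBF) splitting \cite{Tseng}, called FDRF, converges under additional assumptions and can diverge without them. The combination with Malitsky and Tam's forward-reflected-backward (FRB) splitting \cite{MT}, called FRDR, needs no additional assumptions. Convergence of FRDR is the main theorem of \cite{RV}.

The original proof was found with computer assistance. It works in a non-diagonal metric, with a Lyapunov function that has to be shown both to decrease and to be bounded below. Morin, Banert, and Giselsson \cite{MBG} later placed FRDR in a general framework with a nonnegative Lyapunov function. Theirs is the most economical earlier argument for FRDR that we know.

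In this work, we show that an ordinary distance suffices. We write the FRDR state as a point of $\HH^3$ and check that it satisfies the two relations behind the classical analysis of FBF. Fej\'er monotonicity follows in one line, and weak convergence follows from Opial's lemma. The proof uses only textbook facts and no convergence theorem for any splitting method.

Section~\ref{s:problem} sets up the problem and discusses earlier work.
Section~\ref{s:prelim} lists the facts we use.
Section~\ref{s:frdr} proves convergence of FRDR and then treats the endpoint step size.
Section~\ref{s:fdrf} applies the same computation to FDRF.
Section~\ref{s:comparison} compares our proof with the earlier ones.

\section{Problem Statement, Contribution, and Prior Work}
\label{s:problem}

Let $\HH$ be a real Hilbert space and $\mu\in\left]0,\infty\right[$. The problem is to
\begin{equation}\label{e:problem}
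\text{find $x\in\HH$ \quad such that \quad } 0\in Ax+Bx+Cx,
\end{equation}
under the assumptions of \cite{RV}:
\begin{itemize}
\item[(A1)] The operators $A,B\colon\HH\rightrightarrows\HH$ are maximal monotone.
\item[(A2)] The operator $C\colon\HH\to\HH$ is monotone and $\mu$-Lipschitz.
\item[(A3)] Problem~\eqref{e:problem} has a solution.
\end{itemize}

Two methods for the case $A=0$ are relevant. FBF \cite{Tseng} iterates
\[
\begin{cases}
\overline{x}_{n+1}=J_{\gamma B}(x_n-\gamma Cx_n)\\
x_{n+1}=\overline{x}_{n+1}-\gamma(C\overline{x}_{n+1}-Cx_n)
\end{cases}
\]
with $0<\gamma<1/\mu$, and its iterates are Fej\'er monotone. FRB \cite{MT} iterates
\[
x_{n+1}=J_{\gamma B}\big(x_n-\gamma(2Cx_n-Cx_{n-1})\big)
\]
with $0<\gamma<1/(2\mu)$, and its iterates need not be Fej\'er monotone.

Our contribution is a short, direct proof of \cite[Theorem 5.1]{RV}, stated below as Theorem~\ref{t:main}. The proof shows that FRDR is an instance of FBF and that its step size condition is the one for FBF. Proposition~\ref{p:endpoint} and Theorem~\ref{t:fdrf} are by-products and are not needed for it.

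Several ingredients come from earlier work. The estimate that gives Fej\'er monotonicity is Tseng's \cite{Tseng}, in the form isolated by Solodov and Svaiter for their hybrid proximal extragradient method \cite{SS}. The primal-dual operator is that of Brice\~no-Arias and Combettes \cite{BAC}. Viewing primal-dual iterations as preconditioned proximal steps is due to He and Yuan \cite{HY}, and factoring the preconditioner is a device used by Bredies, Chenchene, Lorenz, and Naldi \cite{BCLN}.

The closest earlier works are \cite{MBG} and \cite{DTT}. The former measures distance from a corrected iterate, as we do. In the latter, Dao, Tam, and Truong recover FRB from a general matrix-parametrized scheme, whose state is then, up to scaling, our pair $(x_n,q_n)$. That pair is therefore not new for FRB. Separately, B\"ohm, Sedlmayer, Csetnek, and Bo\c t \cite{BSCB} derive FRB by modifying FBF to reuse a past evaluation. In our lifting FBF is left unmodified and the space is enlarged.

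\section{Preliminaries}
\label{s:prelim}

Write $J_A=(\Id+A)^{-1}$ for the resolvent, $\zer A$ for the set of zeros, and $\weakly$ for weak convergence. The resolvent of a maximal monotone operator is single-valued, everywhere defined, and nonexpansive. In any real Hilbert space, expanding the squares gives
\begin{equation}\label{e:identity}
2\scal{a-b}{c-d}=\|a-d\|^2-\|b-d\|^2-\|a-c\|^2+\|b-c\|^2 .
\end{equation}
We use three standard facts from \cite{BC}.
\begin{itemize}
\item[(F1)] Maximal monotonicity is preserved by taking inverses, by taking direct products, and by adding an everywhere defined continuous monotone operator \cite[Propositions 20.22 and 20.23, Corollaries 20.28 and 25.5]{BC}.
\item[(F2)] If $M$ is maximal monotone, $r_n\in Mv_n$, $v_n\weakly v$, and $r_n\to0$, then $0\in Mv$ \cite[Proposition 20.38]{BC}.
\item[(F3)] (Opial's lemma.) Let $Z$ be a nonempty set. If $\|w_n-w\|$ converges for every $w\in Z$, and every weak sequential cluster point of $(w_n)$ lies in $Z$, then $(w_n)$ converges weakly to a point of $Z$ \cite[Lemma 2.47]{BC}.
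\end{itemize}

On $\HH^2$, with its usual inner product, define
\[
M(x,u)=(Bx+Cx+u)\times(A^{-1}u-x).
\]

\begin{lemma}\label{l:M}
Assume {\rm(A1)--(A3)}. Then $M$ is maximal monotone, $\zer M\neq\varnothing$, and $x\in\zer(A+B+C)$ whenever $(x,u)\in\zer M$.
\end{lemma}

\begin{proof}
The operator $M$ is the sum of $(x,u)\mapsto Bx\times A^{-1}u$ and the continuous monotone map $(x,u)\mapsto(Cx+u,-x)$, so (F1) applies. The other claims hold because $0\in M(x,u)$ means $u\in Ax$ and $-u\in Bx+Cx$.
\end{proof}

\section{FRB+DR: Fej\'er Monotone After Lifting}
\label{s:frdr}

Given $x_0,x_{-1},u_0\in\HH$ and $\beta,\gamma>0$, the FRDR method of \cite{RV} is
\begin{equation}
\begin{cases}
x_{n+1}=J_{\gamma B}\big(x_n-\gamma u_n-\gamma(2Cx_n-Cx_{n-1})\big)\\
y_{n+1}=J_{\beta A}(2x_{n+1}-x_n+\beta u_n)\\
u_{n+1}=u_n+\frac1\beta(2x_{n+1}-x_n-y_{n+1}).
\end{cases}
\tag{FRDR}\label{e:frdr}
\end{equation}

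\begin{theorem}[Ryu--V\~u]\label{t:main}
Assume {\rm(A1)--(A3)}, $\beta>0$, and $0<\gamma<\beta/(1+2\mu\beta)$. Then the iterates of \eqref{e:frdr} satisfy $(x_n,u_n)\weakly(x_\star,u_\star)\in\zer M$. In particular, $x_n\weakly x_\star\in\zer(A+B+C)$.
\end{theorem}

\begin{proof}
Define $\tau$ by
\[
\frac1\gamma=\frac1\beta+\frac1\tau+\frac1\tau .
\]
The step size condition says exactly that $0<\tau\mu<1$. Let $\KK$ be $\HH^3$ with the weighted Hilbert norm $\|(z,p,q)\|_\KK^2=\frac1\beta\|z\|^2+\frac1\tau\|p\|^2+\frac1\tau\|q\|^2$. Define $L\colon\HH^2\to\KK$ by
\[
L(x,u)=(x-\beta u,\,x,\,x),\qquad\text{so that}\qquad
L^*(z,p,q)=\Big(\frac z\beta+\frac p\tau+\frac q\tau,\;-z\Big).
\]
Set $z_n=x_n-\beta u_n$, $q_n=x_n-\tau(Cx_n-Cx_{n-1})$, and
\[
w_n=(z_n,x_n,q_n),\qquad \bw_n=(z_n,x_n,x_n)=L(x_n,u_n).
\]

By the definition of the resolvent, \eqref{e:frdr} gives $y_{n+1}\in A^{-1}u_{n+1}$ and
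\[
b_{n+1}:=\tfrac1\gamma(x_n-x_{n+1})-u_n-2Cx_n+Cx_{n-1}+Cx_{n+1}\in(B+C)x_{n+1}.
\]
Its last line reads $z_{n+1}-z_n=y_{n+1}-x_{n+1}$. Substituting the definitions of $z_n$ and $q_n$, we get
\begin{equation}\label{e:inclusion}
L^*(w_n-w_{n+1})=(b_{n+1}+u_{n+1},\;y_{n+1}-x_{n+1})\in M(x_{n+1},u_{n+1}).
\end{equation}
Since $C$ is $\mu$-Lipschitz and the middle component of $w_n-\bw_{n+1}$ is $x_n-x_{n+1}$,
\begin{equation}\label{e:error}
\|w_{n+1}-\bw_{n+1}\|_\KK^2=\tau\|Cx_{n+1}-Cx_n\|^2
\le\tau\mu^2\|x_{n+1}-x_n\|^2\le\tau^2\mu^2\|w_n-\bw_{n+1}\|_\KK^2 .
\end{equation}

Let $w_\star\in Z:=L(\zer M)$. By \eqref{e:inclusion} and monotonicity of $M$, we have $\scal{w_n-w_{n+1}}{\bw_{n+1}-w_\star}_\KK\ge0$. Hence \eqref{e:identity} and \eqref{e:error} give
\begin{align}
\|w_{n+1}-w_\star\|_\KK^2
&\le\|w_n-w_\star\|_\KK^2-\|w_n-\bw_{n+1}\|_\KK^2+\|w_{n+1}-\bw_{n+1}\|_\KK^2\label{e:fejer}\\
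&\le\|w_n-w_\star\|_\KK^2-(1-\tau^2\mu^2)\|w_n-\bw_{n+1}\|_\KK^2 .\notag
\end{align}
Therefore $\|w_n-w_\star\|_\KK$ converges and $w_n-\bw_{n+1}\to0$.

By \eqref{e:error}, also $w_n-\bw_n\to0$, and so $w_n-w_{n+1}\to0$. Suppose $w_{k_n}\weakly w$. The first two components show that $(x_{k_n},u_{k_n})$ has a weak limit $v$, and $w=Lv$ because $w_n-\bw_n\to0$. The left-hand side of \eqref{e:inclusion} tends to $0$, so $0\in Mv$ by (F2). Thus $w\in Z$. By (F3), $w_n\weakly L(x_\star,u_\star)$ for some $(x_\star,u_\star)\in\zer M$, and the first two components give $(x_n,u_n)\weakly(x_\star,u_\star)$.
\end{proof}

The proof resembles the analysis of FBF because the sequence $(w_n)$ is an FBF sequence. To see this, define operators on $\KK$ by
\[
\mathbf C(z,p,q)=(0,0,\tau Cp),\qquad
\mathbf B(L(x,u))=\{g\in\KK: L^*g+(Cx,0)\in M(x,u)\},
\]
with $\mathbf B$ empty outside $\ran L$. The operator $\mathbf B$ is monotone and does not depend on $C$. Since $L^*\mathbf C\bw_{n+1}=(Cx_{n+1},0)$, the definition of $q_{n+1}$ and \eqref{e:inclusion} say that
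\[
\begin{cases}
\bw_{n+1}=J_{\mathbf B}(w_n-\mathbf Cw_n)\\
w_{n+1}=\bw_{n+1}-(\mathbf C\bw_{n+1}-\mathbf Cw_n).
\end{cases}
\]
This is FBF with unit step size. The operator $\mathbf C$ is $\tau\mu$-Lipschitz. It need not be monotone on $\KK$, but it is monotone on $\ran L$, which is enough. The factor $2$ in the step size condition counts the two slots of weight $1/\tau$: one stores the point where $C$ was evaluated, and the other receives Tseng's correction.

The first line of \eqref{e:fejer} contains more than we used. It also yields convergence at the endpoint of the step size range, a case we have not seen in the literature.

\begin{proposition}\label{p:endpoint}
Theorem~\ref{t:main} remains true for $\gamma=\beta/(1+2\mu\beta)$.
\end{proposition}

\begin{proof}
Now $\tau\mu=1$, and \eqref{e:inclusion}, \eqref{e:error}, and \eqref{e:fejer} still hold. Set $d_n=x_{n+1}-x_n$ and $s_n=q_n-x_{n+1}$. By \eqref{e:error}, $\|w_{n+1}-\bw_{n+1}\|_\KK^2\le\frac1\tau\|d_n\|^2$, so \eqref{e:fejer} gives
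\[
\|w_{n+1}-w_\star\|_\KK^2\le\|w_n-w_\star\|_\KK^2-\tfrac1\beta\|z_{n+1}-z_n\|^2-\tfrac1\tau\|s_n\|^2 .
\]
Hence $\|w_n-w_\star\|_\KK$ converges, $(d_n)$ is bounded, and $(z_{n+1}-z_n)$ and $(s_n)$ are square summable. If we show $d_n\to0$, then $w_n-\bw_{n+1}\to0$, and the last paragraph of the proof of Theorem~\ref{t:main} applies unchanged.

The first component of \eqref{e:inclusion} can be written as
\[
b_{n+1}=\tfrac1\beta(z_n-x_{n+1})+\tfrac1\tau(x_n-x_{n+2}+s_n-s_{n+1}).
\]
So for $n\ge1$,
\[
b_{n+1}-b_n=-\tfrac1\beta d_n+\tfrac1\tau(d_{n-1}-d_{n+1})+r_n,
\]
where $r_n=\frac1\beta(z_n-z_{n-1})+\frac1\tau(2s_n-s_{n+1}-s_{n-1})$ is square summable. Monotonicity of $B+C$ gives $\scal{b_{n+1}-b_n}{d_n}\ge0$. Together with $\scal{r_n}{d_n}\le\frac\beta2\|r_n\|^2+\frac1{2\beta}\|d_n\|^2$, this yields
\[
\tfrac1{2\beta}\|d_n\|^2\le\tfrac1\tau\big(\scal{d_{n-1}}{d_n}-\scal{d_n}{d_{n+1}}\big)+\tfrac\beta2\|r_n\|^2 .
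\]
The inner products are bounded and telescope, so $\sum_n\|d_n\|^2<\infty$.
\end{proof}

This argument needs $\beta<\infty$. For FRB, which formally corresponds to $A=0$ and $\beta=\infty$, Shehu \cite{Shehu} has shown that convergence can fail at $\gamma=1/(2\mu)$.

\section{FBF+DR: Covered by the Same Identity}
\label{s:fdrf}

Given $z_0\in\HH$ and $\gamma>0$, the FDRF method of \cite{RV} is
\begin{equation}
\begin{cases}
x_{n+1}=J_{\gamma B}z_n\\
y_{n+1}=J_{\gamma A}(2x_{n+1}-z_n-\gamma Cx_{n+1})\\
z_{n+1}=z_n+y_{n+1}-x_{n+1}-\gamma(Cy_{n+1}-Cx_{n+1}).
\end{cases}
\tag{FDRF}\label{e:fdrf}
\end{equation}
Its convergence theorem \cite[Theorem 4.1]{RV} has two cases. Identity \eqref{e:identity} handles them together, and no lifting is needed.

\begin{theorem}[Ryu--V\~u]\label{t:fdrf}
Assume {\rm(A1)--(A3)} and one of the following:
\begin{itemize}
\item[(i)] $B$ is $\kappa$-cocoercive for some $\kappa>0$, and $\theta:=\gamma/(2\kappa)$;
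\item[(ii)] $B$ is the normal cone operator of a closed subspace $V$, $C=P_VC_1P_V$ for some $C_1\colon\HH\to\HH$, where $P_V$ is the projection onto $V$, and $\theta:=0$.
\end{itemize}
If $(1+\theta)\gamma^2\mu^2<1$, then $(z_n)$ converges weakly to a fixed point $z_\star$ of \eqref{e:fdrf}, and both $(x_n)$ and $(y_n)$ converge weakly to $J_{\gamma B}z_\star\in\zer(A+B+C)$.
\end{theorem}

\begin{proof}
Let $M'$ be the operator $M$ with $A$ and $B$ exchanged, to which Lemma~\ref{l:M} applies equally. Let $Z=\{x+\gamma b:(x,b)\in\zer M'\}$. If $z_n=x+\gamma b$ with $(x,b)\in\zer M'$, then $x_{n+1}=y_{n+1}=x$, so $Z$ consists of fixed points. Set
\[
b_{n+1}=\tfrac1\gamma(z_n-x_{n+1})\in Bx_{n+1},\qquad
\bz_{n+1}=y_{n+1}+\gamma b_{n+1},\qquad
e_{n+1}=\gamma(Cy_{n+1}-Cx_{n+1}).
\]
Then $z_n-\bz_{n+1}=x_{n+1}-y_{n+1}$ and $\bz_{n+1}-z_{n+1}=e_{n+1}$, and \eqref{e:fdrf} gives
\begin{equation}\label{e:inclusion2}
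\big(\tfrac1\gamma(z_n-z_{n+1}),\;x_{n+1}-y_{n+1}\big)\in M'(y_{n+1},b_{n+1}).
\end{equation}

Let $(x_\star,b_\star)\in\zer M'$ and $z_\star=x_\star+\gamma b_\star$. The first component of \eqref{e:inclusion2} and monotonicity of $A+C$ give $\scal{z_n-z_{n+1}-\gamma(b_{n+1}-b_\star)}{y_{n+1}-x_\star}\ge0$. Therefore
\begin{align*}
\scal{z_n-z_{n+1}}{\bz_{n+1}-z_\star}
&\ge\gamma\scal{b_{n+1}-b_\star}{y_{n+1}-x_\star+z_n-z_{n+1}}\\
&=\gamma\scal{b_{n+1}-b_\star}{x_{n+1}-x_\star+e_{n+1}}
\ge-\tfrac\theta2\|e_{n+1}\|^2 .
\end{align*}
In case (i), the last inequality holds because the last inner product is at least $\kappa t^2-t\|e_{n+1}\|\ge-\|e_{n+1}\|^2/(4\kappa)$, where $t=\|b_{n+1}-b_\star\|$. In case (ii), that inner product pairs a vector in $V^\perp$ with a vector in $V$ and vanishes. Now \eqref{e:identity} and $\|e_{n+1}\|\le\gamma\mu\|x_{n+1}-y_{n+1}\|$ give
\[
\|z_{n+1}-z_\star\|^2\le\|z_n-z_\star\|^2-\big(1-(1+\theta)\gamma^2\mu^2\big)\|x_{n+1}-y_{n+1}\|^2 .
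\]
So $\|z_n-z_\star\|$ converges, $(z_n)$ and $(x_n)$ are bounded, and the left-hand side of \eqref{e:inclusion2} tends to $0$.

Suppose $(z_{k_n},x_{k_n+1})\weakly(z,x)$. Then $(y_{k_n+1},b_{k_n+1})\weakly(x,(z-x)/\gamma)$, and this limit lies in $\zer M'$ by (F2). Hence $z\in Z$ and $x=J_{\gamma B}z\in\zer(A+B+C)$. Since $(x_n)$ is bounded, every weak sequential cluster point of $(z_n)$ arises in this way. By (F3), $z_n\weakly z_\star$ for some $z_\star\in Z$. Then $J_{\gamma B}z_\star$ is the only weak sequential cluster point of $(x_n)$, so $x_n\weakly J_{\gamma B}z_\star$. The same holds for $(y_n)$ because $x_n-y_n\to0$.
\end{proof}

The use of primal-dual pairs in the last paragraph follows Svaiter's treatment of DR \cite{Svaiter}.

\section{Comparison with Other Proofs}
\label{s:comparison}

We compare the proof of Theorem~\ref{t:main} with earlier arguments, written in our notation. Set $v_n=(x_n,u_n)$, $\Delta_n=Cx_n-Cx_{n-1}$, and $S=L^*L$. Then $\|(x,u)\|_S^2=\frac1\gamma\|x\|^2-2\scal xu+\beta\|u\|^2$ is the metric of \cite{RV}. For $w_\star=Lv_\star$, our squared distance expands to
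\begin{equation}\label{e:expand}
\|w_n-w_\star\|_\KK^2=\|v_n-v_\star\|_S^2+2\scal{\Delta_n}{x_\star-x_n}+\tau\|\Delta_n\|^2 .
\end{equation}

\paragraph{Ryu--V\~u and Malitsky--Tam.}
Following \cite[Lemma 2.4]{MT}, the proof in \cite{RV} uses
\[
\|v_n-v_\star\|_S^2+2\scal{\Delta_n}{x_\star-x_n}+\tfrac12\|v_n-v_{n-1}\|_S^2 .
\]
One round of Young's inequalities shows that this quantity decreases, and a second shows that it controls $\|v_n-v_\star\|_S^2$. A further step identifies its limit, so that Opial's argument applies. In \eqref{e:expand}, the last term is replaced by the one that completes a square. The lower bound and the identification of the limit are then unnecessary, and the decrease is read off from \eqref{e:identity}.

\paragraph{Morin--Banert--Giselsson.}
Specialized to FRDR, \cite[Lemma 3.1]{MBG} uses
\[
\|v_n-S^{-1}(\Delta_n,0)-v_\star\|_S^2+\ell(1-\ell)\|v_n-v_{n-1}\|_S^2,
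\]
where $\ell$ is a Lipschitz constant of $(x,u)\mapsto(Cx,0)$ from the $S$-norm to the $S^{-1}$-norm. This quantity is nonnegative, and its decrease follows from \eqref{e:identity} and a Young's inequality tuned to $\ell$. One must also compute $\ell$ in the non-diagonal metric, and afterwards remove the correction and the memory term to apply Opial's lemma. Our proof of Theorem~\ref{t:main} has none of these three steps. Their framework is more general, as it allows a cocoercive term and varying kernels.

\paragraph{Dao--Tam--Truong.}
In \cite[Remark 3.11]{DTT}, FRB is obtained from a relaxed 3-resolvent scheme by setting 2 of the set-valued operators to zero. Its state is $\frac12(x_n,q_n)$ with $\tau=2\gamma$, and the range $\gamma<1/(2\mu)$ is recovered. Convergence rests on a quasiaveragedness theorem for the whole scheme, which requires a matrix inequality and lemmas from earlier papers. That remark concerns a single set-valued operator. Adding the DR variable $z_n$ covers the second one, and relations \eqref{e:inclusion} and \eqref{e:error} replace the general theory.

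\section{Conclusions}

We gave a short proof that FRDR converges weakly under the assumptions and step sizes of Ryu and V\~u. In the variables $(z_n,x_n,q_n)$ the method is FBF, so it is Fej\'er monotone and its step size condition is $\tau\mu<1$. The same computation extends the result to $\tau\mu=1$ and proves both cases of the convergence theorem for FDRF. We have not determined the largest step size for which FRDR always converges.

\end{document}
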